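# VOLUME OF THE TRAJECTORY POLYTOPE OF SECOND ORDER POLYHEDRAL DISCRETE INCLUSIONS WITH BOUNDED GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trajectories of length $T$ of a time-invariant second order polyhedral discrete inclusion in $\mathbb R^n$ with bounded graph form a polytope $M_T$. We ask how its volume behaves as $T\to\infty$ when no Slater condition is assumed. Only three things can happen: the volume is eventually zero, its logarithm has exact order $-T^2$, or $(\operatorname{vol}M_T)^{1/T}\sim\gamma T^{-b}$ with $\gamma>0$ and an integer $b$ between $0$ and $2n^2$. The bound $2n^2$ is attained. The exponent $b$ is found by linear programming and rank computations, and $\log\gamma$ is the value of a concave variational problem for a polyhedral differential inclusion.

**Key words:** *polyhedral, discrete inclusion, volume, Slater condition, entropy, differential inclusion*

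**Mathematics Subject Classification:** *52A38, 52B11, 34A60, 90C05, 60F10*

---

## 1 Introduction

We study the second order discrete inclusion

$$x_{t+2}\in F(x_t,x_{t+1}),\qquad t=0,\dots,T-2, \tag{1.1}$$

$$F(x,v_1)=\{v_2:\ P_0x+P_1v_1-Qv_2\le d\}, \tag{1.2}$$

where $P_0,P_1,Q$ are real $m\times n$ matrices and $d\in\mathbb R^m$. **Throughout, the graph of $F$ is nonempty and bounded.** Zero rows of $(P_0,P_1,Q)$ are discarded. The solutions $(x_0,\dots,x_T)$ form a polytope $M_T\subset\mathbb R^{n(T+1)}$.

Mahmudov [14] minimizes a polyhedral cost over the trajectories with given $x_0,x_1$. He treats this as a mathematical program on $M_T$ and points out that the resulting Euler–Lagrange conditions need no Slater condition. They therefore hold however thin $M_T$ is. Our question is how thin it can be.

We prove that exactly one of the following holds.

- **(A)** $\operatorname{vol}M_T=0$ for all large $T$.
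- **(B)** There are $c,C>0$ such that $e^{-CT^2}\le\operatorname{vol}M_T\le e^{-cT^2}$ for all large $T$.
- **(C)** There is an integer $b$ with $0\le b\le 2n^2$ such that $\gamma=\lim_{T\to\infty}T^{b}(\operatorname{vol}M_T)^{1/T}$ exists and $0<\gamma<\infty$.

Case (C) with $b=0$ occurs exactly when some constant sequence satisfies all the inequalities strictly. All other cases describe failures of this condition. For example, the scalar inclusion

$$0\le x_t\le 1,\qquad 0\le x_{t+2}-x_{t+1}\le q\,(x_{t+1}-x_t) \tag{1.3}$$

has $b=1$ if $q>1$, has $b=2$ if $q=1$, and is in case (B) if $0<q<1$.

In [14] a differential inclusion is given and a discrete one approximates it. Here the direction is reversed. In case (C), long trajectories of (1.1) generate a differential inclusion of order at most $2n$, and $\log\gamma$ is the value of a variational problem for it.

Volumes of particular trajectory polytopes have been studied before. For $x_t\ge0$, $x_t+x_{t+1}\le1$, the growth rate is an eigenvalue of an integral operator [9]. Longer sums are treated in [3], and the operator method is developed in [7]. That method gives no rate of decay when the spectral radius is zero. For timed automata, Asarin, Basset and Degorre [1] characterize when volumes decay faster than exponentially.

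The closest quantitative results concern persistence probabilities. After normalization, $\operatorname{vol}M_T$ is the probability that a vector moving average of independent uniform variables stays in an orthant. Exponential rates for scalar moving averages are studied in [2]. For scalar stationary Gaussian sequences, a zero of the spectral density at the origin leads to logarithms of order $-T\log T$, and a spectral gap to order $-T^2$; see [10, 13]. Those results concern one inequality per step. With several inequalities the constraints interact, and $b$ can exceed the degree of every minor of $Qz^2-P_1z-P_0$.

A limit of type (C), with exponent $2$, was proved by Bárány [4] for random points in convex position. To our knowledge, neither the classification (A)–(C) nor the existence of $\gamma$ was known for general inclusions (1.1).

Section 2 attaches a *depth* to each inequality, by a recursion in the spirit of facial reduction [5]. Section 3 shows that an infinite depth leads to (A) or (B). Section 4 proves (C) when all depths are finite, and treats prescribed initial values in the interior of the viability set. Its block decomposition follows the usual scheme of variational principles for random surfaces [6, 15].

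Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ is the $\ell_1$ norm of a vector. Positive constants $c,C$ are independent of $T$ and may change from line to line. We use three classical facts.

- *Stiemke's theorem* [17]. A subspace contains a positive vector if and only if its orthogonal complement contains no nonzero nonnegative vector.
- *The Brunn–Minkowski inequality* [11]. For nonempty compact convex sets $B_j$ and positive weights $\theta_j$ with sum $1$, one has $\operatorname{vol}(\sum\theta_jB_j)\ge\prod(\operatorname{vol}B_j)^{\theta_j}$.
- *Pólya's theorem* [12, Theorem 56]. If a real polynomial $f$ is positive on $(0,\infty)$, then $(1+z)^Nf(z)$ has nonnegative coefficients for all large $N$.

## 2 Depths of Second Order Polyhedral Discrete Inclusions

Let $z$ be the shift, $(zx)_t=x_{t+1}$, and let $\Delta=z-1$. Put

$$S=Qz^2-P_1z-P_0,\qquad s=d+Sx.$$

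We write $S_i$ for the rows of $S$ and call $s$ the *slack* of $x$. Thus $x\in M_T$ means $s_t\ge0$ for $0\le t\le T-2$. A *relation* of a polynomial matrix $A$ is a polynomial vector $\lambda(z)$ with $\sum_i\lambda_iA_i=0$.

Boundedness of the graph has three consequences. First, $x_t$ and $s_t$ are bounded on $M_T$, uniformly in $T$. Second, $Sx=0$ on $\mathbb Z$ implies $x=0$, so $S$ has rank $n$. Third, by Stiemke's theorem $S$ has a constant positive relation, which we denote by $\lambda^{(-1)}$.

Part (i) of the next lemma is standard in linear systems theory; compare [16].

**Lemma 2.1.** *Let $A$ be a polynomial matrix and $\rho>0$.*

*(i) For a constant vector $h$, the equation $Ax=\rho^th$ has a solution $x_t=\rho^tp(t)$, with $p$ a vector polynomial, if and only if $\langle\lambda(\rho),h\rangle=0$ for every relation $\lambda$ of $A$.*

*(ii) Let $I$ be a set of rows. Either this equation has such a solution for some nonzero $h\ge0$ supported on $I$, or some relation has $\lambda_i(\rho)>0$ for all $i\in I$.*

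*Proof.* Necessity in (i) is clear. For sufficiency write the Smith form $VAW=D$, where $V,W$ have polynomial inverses. The rows of $V$ that correspond to zero rows of $D$ are relations, so the corresponding entries of $V(\rho)h$ vanish. Every nonzero scalar polynomial in $z$ maps the space of sequences $\rho^tp(t)$ onto itself. Hence $Dy=\rho^tV(\rho)h$ is solvable, and we take $x=Wy$.

For (ii), apply Stiemke's theorem to the subspace of vectors $(\lambda_i(\rho))_{i\in I}$. □

An *equilibrium* is a constant trajectory. The average slack of $x\in M_T$ is $d+S(1)\bar x+O(1/T)$, where $\bar x$ is the average of $x$. So if there is no equilibrium, then $M_T$ is empty for large $T$ and (A) holds.

From now on we assume that an equilibrium exists. We choose one with the largest number of strict inequalities and move the origin to it. Then $d\ge0$.

We put $\deg0=-\infty$, so a negative bound on a degree means that the polynomial vanishes.

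**Definition 2.2.** The *depths* $\nu_1,\dots,\nu_m$ are assigned recursively. Put $\nu_i=0$ if $d_i>0$. Suppose the depths smaller than $k$ have been assigned, where $k\ge1$. Call a vector polynomial $p(t)$ *$k$-admissible* if

- $\deg S_jp\le k-\nu_j$ for every row already assigned, and
- $S_jp$ is a nonnegative constant for every other row.

An unassigned row $i$ receives $\nu_i=k$ if $S_ip>0$ for some $k$-admissible $p$. Rows that are never assigned have $\nu_i=\infty$.

A $k$-admissible $p$ satisfies $S\Delta^{k+1}p=0$, so $\deg p\le k$. Each step is therefore a finite linear program. Put

$$\mathcal P_k=\{p:\ \deg S_jp\le k-\nu_j\ \text{ for all } j\}.$$

Then $\mathcal P_{-1}=\{0\}$, $\mathcal P_{k-1}\subset\mathcal P_k$ and $\Delta\mathcal P_k\subset\mathcal P_{k-1}$. Adding admissible polynomials, we obtain for each $k\ge1$

$$p_k\in\mathcal P_k\quad\text{with}\quad S_jp_k>0\ \text{ whenever }\nu_j=k. \tag{2.1}$$

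**Lemma 2.3.** *Let $k\ge0$.*

*(i) Let $p$ be a vector polynomial such that $\deg S_jp\le k-\nu_j$ when $\nu_j\le k$, and $S_jp$ is a nonnegative constant when $\nu_j>k$. Then all these constants vanish.*

*(ii) There is a relation $\lambda^{(k)}$ of $S$ such that $\Delta^{k+1-\nu_j}$ divides $\lambda^{(k)}_j$ when $\nu_j\le k$, and $\lambda^{(k)}_j(1)>0$ when $\nu_j>k$.*

*Proof.* (i) If $k\ge1$, then $p+Cp_k$ is $k$-admissible for large $C$, and the claim follows from the definition. If $k=0$, then $Sp$ is constant, and hence so is $p$. A nonzero constant in a row of positive depth would make a small positive multiple of $p$ an equilibrium with more strict inequalities than the origin.

(ii) Apply Lemma 2.1(ii), with $\rho=1$ and $I=\{j:\nu_j>k\}$, to the matrix whose rows are $\Delta^{k+1-\nu_j}S_j$ for $j\notin I$ and $S_j$ for $j\in I$. Part (i) excludes the first alternative. □

**Theorem 2.4.** *Every finite depth is at most $2n$. If $\nu_i<\infty$, then every $x\in M_T$ satisfies*

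$$\sum_{t=0}^{T-2}\min(t,T-t)^{\nu_i}\,s_{i,t}\le CT. \tag{2.2}$$

*Proof.* Let $W_k=\{(p(0),p(1)):p\in\mathcal P_k\}\subset\mathbb R^{2n}$. These subspaces increase from $W_{-1}=\{0\}$, so $W_k=W_{k-1}$ for some $0\le k\le2n$. We show that this equality implies that no row has depth $k+1$ and that $W_{k+1}=W_k$. Induction then gives the first assertion.

Let $p\in\mathcal P_{k+1}$. Since $\Delta p\in\mathcal P_k$, some $u\in\mathcal P_{k-1}$ agrees with $\Delta p$ at $t=0,1$. Define $\tilde p$ by $\Delta\tilde p=u$ and $\tilde p(0)=p(0)$. Then $\tilde p=p$ at $t=0,1,2$, so $S\tilde p(0)=Sp(0)$. From $\Delta S\tilde p=Su$ we get

$$\deg S_j\tilde p\le k-\nu_j\quad(\nu_j\le k),\qquad S_j\tilde p=S_jp=\text{const}\quad(\nu_j>k).$$

For $p=p_{k+1}$, Lemma 2.3(i) shows that no row has depth $k+1$. For general $p$ it follows that $\tilde p\in\mathcal P_k$. Hence $W_{k+1}=W_k$.

For (2.2), we prove by induction on $k$ that there is $C_k\ge3$ such that, for all $j$,

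$$\sum_{|t-t_0|\le\ell}s_{j,t}\le C_k\,\ell^{\,1-\min(\nu_j,k)}\quad\text{if }\ell\ge1\text{ and }[t_0-C_k\ell,\,t_0+C_k\ell]\subset[0,T]. \tag{2.3}$$

For $k=0$ this follows from boundedness. Assume it for $k$ and take $\lambda=\lambda^{(k)}$. We have $\sum_j\lambda_js_j=\langle\lambda(1),d\rangle=0$, because $d_j>0$ only when $\nu_j=0$. Moreover, $\lambda_j-\lambda_j(1)$ is divisible by $\Delta^{k+1-\min(\nu_j,k)}$ for every $j$.

Let $\chi\ge0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Multiply the identity by $\chi((t-t_0)/\ell)$ and sum by parts. If $C_{k+1}$ is large enough, we obtain

$$\sum_{\nu_j>k}\lambda_j(1)\sum_{|t-t_0|\le\ell}s_{j,t}\le C\sum_j\ell^{\,\min(\nu_j,k)-k-1}\sum_{|t-t_0|\le C\ell}s_{j,t}\le C\ell^{-k}.$$

This proves (2.3) for $k+1$.

Now take $k=\nu_i$. For large $\ell$, the times with $\ell\le\min(t,T-t)<2\ell$ are covered by boundedly many windows of half-length $\ell/C_k$ to which (2.3) applies. They contribute at most $C\ell$ to (2.2). The same is trivially true for bounded $\ell$. Summing over dyadic $\ell\le T$ gives (2.2). □

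## 3 Volume in the Presence of an Infinite Depth

The next lemma is a one-variable form of a positivity theorem of Einsiedler, Mouat and Tuncel [8]. We include a proof.

**Lemma 3.1.** *Suppose that for every $\rho>0$ the polynomial matrix $A$ has a relation with $\lambda(\rho)>0$. Then it has a relation whose entries are all nonzero polynomials with nonnegative coefficients.*

*Proof.* Let the columns of a polynomial matrix $B$ generate the relations. For each $\rho>0$ the system $B(\rho)u\ge\mathbf 1$ is solvable, so it has a basic solution. By Cramer's rule, the basic solutions are values of finitely many rational functions of $\rho$. One of these solves the system along a sequence $\rho\to\infty$, and hence for all large $\rho$. The same argument applies as $\rho\to0$.

Multiplying by squares of denominators, we obtain $R>1$ and relations $\lambda^+,\lambda^-$ that are positive on $[R,\infty)$ and on $(0,1/R]$, respectively. A partition of unity gives a continuous $u$ with $Bu>0$ on $[1/(4R),4R]$. Polynomial approximation of $u$ gives a relation $\lambda^\circ$ positive on that interval. Consider

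$$\lambda^\circ+(z/2R)^N\lambda^++(2Rz)^{-N}\lambda^-.$$

On $[1/(4R),4R]$, the negative parts of the last two terms tend to zero uniformly as $N\to\infty$. For large $N$, the second term dominates the others on $[4R,\infty)$, and the third dominates on $(0,1/(4R)]$. So the sum is positive on $(0,\infty)$. Multiply it by $z^N$ and apply Pólya's theorem to each entry. □

**Theorem 3.2.** *Either $\operatorname{vol}M_T=0$ for all large $T$, or $\operatorname{vol}M_T\ge e^{-CT^2}$ for all $T\ge2$. If some depth is infinite, then $\operatorname{vol}M_T\le e^{-cT^2}$ for all large $T$.*

*Proof.* Call a row $i$ *good* if there is $C$ such that every $M_T$ contains a point with $s_{i,t}\ge e^{-CT}$ for all $t$. Rows with $d_i>0$ are good. By averaging, one point of $M_T$ serves all good rows. If every row is good, then $M_T$ contains a cube of side $e^{-CT}$, and the lower bound follows.

Otherwise let $I$ be the set of remaining rows and $S_I$ the corresponding submatrix. Suppose that $S_I(\rho^tp(t))=\rho^th$ for some $\rho>0$, some polynomial $p$ and some nonzero $h\ge0$. Add $e^{-C'T}\rho^tp(t)$, with $C'$ large, to the point just chosen. The result lies in $M_T$ and shows that a row of $I$ is good, which is a contradiction.

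By Lemmas 2.1(ii) and 3.1, $S_I$ therefore has a relation $\lambda$ with nonzero entries and nonnegative coefficients. Since $d_i=0$ on $I$, we have $\sum_{i\in I}\lambda_is_i=0$. For large $T$ this forces some $s_{i,t}$ to vanish on all of $M_T$. Then $M_T$ lies in a hyperplane.

For the second assertion let $I=\{i:\nu_i=\infty\}$. A polynomial $p$ for which $S_Ip$ is a nonzero nonnegative constant would contradict Lemma 2.3(i) for large $k$. So $S_I$ has a relation with $\lambda(1)>0$, and again $\sum_{i\in I}\lambda_is_i=0$.

Let $T/3\le t_0\le2T/3$. Multiply this identity by $e^{-\varepsilon|t-t_0|}$ and sum over all times at which it is defined. For a small fixed $\varepsilon>0$, the coefficient of $s_{i,t}$ is at least $\frac12\lambda_i(1)e^{-\varepsilon|t-t_0|}$. The only exceptions are boundedly many $t$ near the ends, which contribute $O(e^{-\varepsilon T/3})$. Hence

$$s_{i,t_0}\le Ce^{-\varepsilon T/3},\qquad i\in I.$$

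So the triple $(x_{t_0},x_{t_0+1},x_{t_0+2})$ lies in a part of the graph of $F$ with volume at most $Ce^{-\varepsilon T/3}$. For large $T$ there are at least $T/10$ disjoint such triples, and all other coordinates are bounded. Thus $\operatorname{vol}M_T\le C^Te^{-\varepsilon T^2/30}$. □

## 4 Volume for Finite Depths and the Limiting Differential Inclusion

Until the end of Theorem 4.4, all depths are finite. Put $K=\max_i\nu_i$ and

$$b=\sum_{k=1}^{K}\operatorname{rank}\,\{S_i:\nu_i\ge k\}, \tag{4.1}$$

where ranks are taken over $\mathbb R(z)$. Theorem 2.4 gives $b\le2n^2$. Also, $b=0$ exactly when $d>0$. The *scaled slack* of a sequence is $a_{i,t}=T^{\nu_i}s_{i,t}$. Note that $T^{\nu_i}d_i=d_i$.

We first describe fluctuations on short intervals. Order the rows by decreasing depth. By Euclid's algorithm, swapping columns and adding polynomial multiples of one column to another brings $S$ to a column echelon form $G=SU$. This means that the first nonzero entry of column $l$ lies in a row $i(l)$, with $i(1)<\dots<i(n)$. Put $\kappa_l=\nu_{i(l)}$. Then

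$$G_{il}=0\ \text{ if }\nu_i>\kappa_l,\qquad \sum_l\kappa_l=b.$$

Let $G_T$ have entries $T^{\nu_i-\kappa_l}G_{il}$. Then $G_T=\hat G+O(1/T)$ coefficientwise, where $\hat G$ keeps the entries of $G$ with $\nu_i=\kappa_l$ and has zeros elsewhere. It is in echelon form with the same pivots.

Fix an integer $r\ge\deg G$. Fix also $c_0>0$ such that $\|y\|_\infty\le c_0$ implies $\|\hat Gy\|_\infty\le1$ and $\|G_Ty\|_\infty\le1$ for all $T$.

**Lemma 4.1.** *(i) There is $\mu>0$ such that $\sum_t\langle\mu,(\hat Gy)_t\rangle=0$ for every finitely supported $y$.*

*(ii) There is $D$ such that $\|y\|_1\le CN^D\|\hat Gy\|_1$ whenever $y$ is supported on $N$ consecutive integers.*

*Proof.* (i) Put $\mu_j=\lambda_j^{(\nu_j-1)}(1)>0$. If $\kappa_l=k$, then $\sum_j\lambda_j^{(k-1)}(1)G_{jl}(1)=0$. The terms with $\nu_j<k$ vanish by Lemma 2.3(ii). Those with $\nu_j>k$ vanish because $G_{jl}=0$. So $\sum_j\mu_j\hat G_{jl}(1)=0$ for every $l$, which is the claim.

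(ii) By the echelon form it suffices to treat a nonzero scalar polynomial, and by factorization it suffices to treat $z-\zeta$ with $\zeta\in\mathbb C$. Solve the recursion forwards if $|\zeta|\le1$ and backwards otherwise. This gives $\|y\|_\infty\le\|(z-\zeta)y\|_1$. □

For $N>r$ and nonnegative $a=(a_0,\dots,a_{N-1})$ with mean $\bar a\in\mathbb R^m$, define

$$B_N(a)=\{y\text{ supported in }[r,N):\ a_t+(\hat Gy)_t\ge0\text{ for }0\le t<N\}\subset\mathbb R^{n(N-r)}.$$

For such $y$, the sequence $\hat Gy$ is supported in $[0,N)$. By Lemma 4.1, $B_N(a)$ is bounded. We identify a vector with the corresponding constant sequence.

**Lemma 4.2.** *For every vector $\sigma>0$ the finite limit*

$$E(\sigma)=\lim_{N\to\infty}N^{-1}\log\operatorname{vol}B_N(\sigma)$$

*exists. The function $E$ is continuous, concave and nondecreasing, and $E(\theta\sigma)=E(\sigma)+n\log\theta$ for $\theta>0$. For all $a\ge0$ and $\delta>0$,*

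$$\log\operatorname{vol}B_N(a)\le N\,E(\bar a+\delta\mathbf 1)-nr\log(2c_0\delta). \tag{4.2}$$

*Proof.* Define $E$ first as the lower limit. It exceeds $-\infty$, since $B_N(\sigma)$ contains a cube of fixed size.

On $B_N(\sigma)$, Lemma 4.1(i) gives $\|\hat Gy\|_1\le CN$. Consider the entries of $\hat Gy$ in row $i(l)$ at time $t-\deg G_{i(l)l}$, for $1\le l\le n$ and $r\le t<N$. They depend on $y$ through a triangular map whose diagonal entries are the leading coefficients of the pivots. An $\ell_1$ ball of radius $CN$ in dimension $n(N-r)$ has volume $e^{O(N)}$. Hence $E(\sigma)<\infty$. Monotonicity and the scaling rule are immediate, and together they imply continuity.

To prove (4.2), extend $a$ periodically and let $a^j$ be its shift to the right by $j$, for $0\le j<N$. Take $N'$ large and put $q=\lfloor N'/N\rfloor-1$. The interval $[0,N')$ contains $q$ consecutive blocks of length $N$ starting at $j$.

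On the last $N-r$ points of each block, choose $y$ from a translate of $B_N(a)$. At the other points of $[r,N')$, choose entries of absolute value at most $c_0\delta$. Every such $y$ lies in $B_{N'}(a^j+\delta\mathbf 1)$. So this set has volume at least

$$(\operatorname{vol}B_N(a))^q\,(2c_0\delta)^{n(N'-r-q(N-r))}.$$

The Minkowski average of these $N$ sets lies in $B_{N'}(\bar a+\delta\mathbf 1)$. By Brunn–Minkowski, that set obeys the same lower bound. Letting $N'\to\infty$ gives (4.2).

Taking $a=\sigma$ in (4.2) shows that the upper limit is at most $E(\sigma+\delta\mathbf 1)$. By continuity the limit exists. Concavity follows from Brunn–Minkowski. □

We now describe the slowly varying part of the scaled slack. For $k\ge0$ define the space of constant vectors

$$H_k=\big\{(\Delta^{k-\nu_j}S_jp)_{j:\,\nu_j\le k}:\ p\in\mathcal P_k\big\}.$$

Consider the following problem over smooth functions $\sigma:[0,1]\to\mathbb R^m$:

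$$(P_V)\qquad\qquad\text{maximize}\quad\int_0^1E(\sigma(\tau))\,d\tau$$

subject to $\sigma(\tau)>0$ and

$$\Big(\frac{d^{\,k-\nu_j}}{d\tau^{\,k-\nu_j}}\big(\sigma_j(\tau)-d_j\big)\Big)_{j:\,\nu_j\le k}\in H_k,\qquad k=0,\dots,K. \tag{4.3}$$

Let $\mathcal E$ denote the supremum in $(P_V)$.

**Lemma 4.3.** *(i) Problem $(P_V)$ has a feasible function.*

*(ii) Let $\sigma$ be feasible and $\delta>0$. For all large $T$ there is a sequence whose scaled slack satisfies $\|a_t-\sigma(t/T)\|_\infty\le\delta$ for $0\le t\le T-2$.*

*(iii) Take points of $M_T$ along a sequence $T\to\infty$, and place mass $a_t/T$ at each $t/T$. A subsequence of these measures converges vaguely on $(0,1)$ to a vector measure $\pi\ge0$. Every mollification of $\pi$ satisfies (4.3) where it is defined.*

*Proof.* For $h\in H_k$ define

$$\psi^h_j(\tau)=\frac{h_j\,\tau^{k-\nu_j}}{(k-\nu_j)!}\quad(\nu_j\le k),\qquad\psi^h_j=0\quad(\nu_j>k).$$

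If $h$ comes from $p\in\mathcal P_k$, then uniformly for $0\le t\le T$,

$$T^{\nu_j}S_j(T^{-k}p)(t)=\psi_j^h(t/T)+O(1/T). \tag{4.4}$$

For $k'\le k$, the polynomial $\Delta^{k-k'}p$ shows that $(h_j)_{\nu_j\le k'}\in H_{k'}$. Hence $d+\psi^h$ satisfies (4.3).

(i) Let $h^k$ come from the polynomial $p_k$ in (2.1). Then $d+\sum_{k=1}^K\varepsilon^k\psi^{h^k}$ satisfies (4.3) and is positive on $[0,1]$ for small $\varepsilon>0$.

(ii) Taking antidifferences shows that $H_K\subset H_k$ for $k\ge K$. Approximate the left side of (4.3) for $k=K$ uniformly by an $H_K$-valued polynomial. Integrate its $j$th component $K-\nu_j$ times, using the initial values of $\sigma_j-d_j$ at $0$. The result approximates $\sigma-d$ uniformly, and by Taylor's formula it is a finite sum of functions $\psi^h$. Now apply (4.4).

(iii) The measures are locally bounded by (2.2), so a subsequence converges. Fix $k$. Let $\lambda$ be a relation of the matrix whose rows are $\Delta^{k-\nu_j}S_j$ for $\nu_j\le k$ and $S_j$ otherwise. Away from the ends of $[0,T]$,

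$$\sum_{\nu_j\le k}\lambda_j\,(T\Delta)^{k-\nu_j}(a_j-d_j)+\sum_{\nu_j>k}T^{k-\nu_j}\lambda_j\,(a_j-d_j)=0.$$

Multiply by $T^{-1}\chi(t/T)$, where $\chi\in C_c^\infty(0,1)$, and sum by parts. The second sum disappears in the limit. We obtain

$$\sum_{\nu_j\le k}\lambda_j(1)(\pi_j-d_j)^{(k-\nu_j)}=0$$

in the sense of distributions. By Lemma 2.1(i), the equations $\sum_{\nu_j\le k}\lambda_j(1)h_j=0$, taken over all such $\lambda$, define $H_k$. □

**Theorem 4.4.** *Suppose that the graph of $F$ is bounded, an equilibrium exists, and all depths are finite. Then $\mathcal E$ is finite and, with $b$ given by (4.1),*

$$\lim_{T\to\infty}T^b(\operatorname{vol}M_T)^{1/T}=e^{\mathcal E}.$$

*Proof.* Put $\Lambda_T=T^{-1}\log\operatorname{vol}M_T+b\log T$. Regard $(x_0,\dots,x_T)$ as a sequence on the cyclic group of order $T+1$. This does not change $(Sx)_t$ for $0\le t\le T-2$.

On cyclic sequences $U$ is a product of shears and permutations, so it preserves volume. For a fixed sequence $\tilde x$ with scaled slack $a$, substitute

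$$x=\tilde x+U\operatorname{diag}(T^{-\kappa_l})\,y.$$

The Jacobian is $T^{-b(T+1)}$, and the condition $x\in M_T$ becomes

$$a_t+(G_Ty)_t\ge0,\qquad0\le t\le T-2. \tag{4.5}$$

*Lower bound.* Let $\sigma$ be feasible, choose $\delta>0$ with $\sigma\ge5\delta\mathbf 1$, and fix $N>r$. Take $\tilde x$ from Lemma 4.3(ii). On the last $N-r$ points of each block $[uN,(u+1)N)$ contained in $[0,T-1)$, choose $y$ from a translate of $B_N(\sigma(uN/T)-4\delta\mathbf 1)$. Let all other entries of $y$ have absolute value at most $c_0\delta$.

For large $T$, every such $y$ satisfies (4.5). Indeed, each of four errors is at most $\delta$: the difference between $a$ and $\sigma$, the variation of $\sigma$ on a block, the effect of $G_T-\hat G$, and the effect of the small entries. Therefore

$$\liminf\Lambda_T\ge\int_0^1\frac1N\log\operatorname{vol}B_N(\sigma(\tau)-4\delta\mathbf 1)\,d\tau+\frac{nr}N\log(2c_0\delta).$$

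By monotonicity the integrands are bounded uniformly in $N$. Let $N\to\infty$ and then $\delta\to0$. Taking the supremum over $\sigma$ gives $\liminf\Lambda_T\ge\mathcal E>-\infty$.

*Upper bound: reduction to blocks.* Now take $N=\lfloor\log^2T\rfloor$ and the blocks $[uN,(u+1)N)$ with $1\le u\le q=\lfloor T/N\rfloor-2$. Call the last $N-r$ times in each block *free*. There are $O(T/N)$ other times.

The coordinates of $U^{-1}x$ are uniformly bounded on $M_T$. By Fubini's theorem, we can fix them at the other times so that the resulting section has volume at least $e^{-O(T/N)}\operatorname{vol}M_T$. Take $\tilde x$ in this section. Within the section, $y$ is supported on the free times, and (4.5) splits into separate conditions for the blocks. The Jacobian on the section is

$$T^{-bq(N-r)}=T^{-bT}e^{o(T)}.$$

Consider one block, and let $\bar a_u$ be the mean of $a$ on it. With norms restricted to this block, (4.5) and Lemma 4.1(i) give

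$$\|\hat Gy\|_1\le C\big(N|\bar a_u|+\|y\|_1/T\big).$$

Since $N^D=o(T)$, Lemma 4.1(ii) yields $\|y\|_1\le CN^{D+1}|\bar a_u|$. Hence

$$\|(G_T-\hat G)y\|_\infty\le\varepsilon_T|\bar a_u|,\qquad\varepsilon_T=CN^{D+1}/T\to0.$$

So the part of $y$ in this block lies in a translate of $B_N(a+\varepsilon_T|\bar a_u|\mathbf 1)$.

Fix $0<\delta\le1$. Put $f_T(\tau)=\bar a_u+(\varepsilon_T|\bar a_u|+\delta)\mathbf 1$ when $\tau T$ lies in block $u$, and $f_T=\delta\mathbf 1$ elsewhere on $[0,1]$. Then (4.2) gives

$$\Lambda_T\le\int_0^1E(f_T)\,d\tau+o(1). \tag{4.6}$$

*Upper bound: the ends of the interval.* Let $\omega(\tau)=\min(\tau,1-\tau)^K$. The distance to the ends varies by at most a factor $2$ on each block. Thus (2.2) gives $\int_0^1\omega|f_T|\,d\tau\le C$. By monotonicity and scaling, the positive part of $E$ satisfies

$$E^+(f_T)\le C+n\log(1+\omega|f_T|)-n\log\omega.$$

For a set $Z\subset[0,1]$ of measure $|Z|>0$, Jensen's inequality now gives

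$$\int_ZE^+(f_T)\,d\tau\le C|Z|+n|Z|\log\Big(1+\frac C{|Z|}\Big)-n\int_Z\log\omega\,d\tau. \tag{4.7}$$

The right side tends to zero with $|Z|$, uniformly in $T$ and $\delta$. Taking $Z=[0,1]$ shows that $\limsup\Lambda_T<\infty$. In particular, $\mathcal E$ is finite.

*Upper bound: passage to the limit.* Choose a subsequence along which $\Lambda_T$ tends to its upper limit and the measures of Lemma 4.3(iii), formed from $\tilde x$, converge to $\pi$. Since $N/T\to0$ and $\varepsilon_T\to0$, the measures $f_T\,d\tau$ converge vaguely to $\pi+\delta\mathbf 1\,d\tau$.

Let $\varphi\ge0$ be an even mollifier supported in $[-\eta,\eta]$, with $\eta$ small, and let $J=[2\eta,1-2\eta]$. Concavity gives

$$\int_0^1(\varphi*1_J)\,E(f_T)\,d\tau\le\int_JE(\varphi*f_T)\,d\tau.$$

The weight $\varphi*1_J$ lies in $[0,1]$ and equals $1$ on $[3\eta,1-3\eta]$. Also, $\varphi*f_T\to\varphi*\pi+\delta\mathbf 1$ uniformly on $J$. By (4.6) and (4.7),

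$$\limsup\Lambda_T\le\int_JE(\varphi*\pi+\delta\mathbf 1)\,d\tau+o_\eta(1), \tag{4.8}$$

where $o_\eta(1)\to0$ as $\eta\to0$, uniformly in $\delta$.

Fix a feasible $\sigma^0\ge c\mathbf 1$ and put $\theta=1-4\eta$. Define

$$\tilde\sigma=\frac{\varphi*\pi+(\delta/c)\sigma^0}{1+\delta/c},\qquad\hat\sigma_j(\tau)=\theta^{\nu_j}\tilde\sigma_j(2\eta+\theta\tau).$$

By Lemma 4.3(iii), $\tilde\sigma$ is a positive solution of (4.3) on $J$. Passing to $\hat\sigma$ multiplies the $k$th vector in (4.3) by $\theta^k$. So $\hat\sigma$ is feasible for $(P_V)$. By monotonicity and scaling, the integral in (4.8) is at most

$$\theta\big(\mathcal E-nK\log\theta+n\log(1+\delta/c)\big).$$

Letting $\delta,\eta\to0$ gives $\limsup\Lambda_T\le\mathcal E$. □

For $\alpha=(\alpha_0,\alpha_1)$, let $M_T(\alpha)\subset\mathbb R^{n(T-1)}$ be the set of trajectories with $x_0=\alpha_0$ and $x_1=\alpha_1$. This is the feasible set of the discrete problem in [14]. The *viability set* consists of the $\alpha$ for which every $M_T(\alpha)$ is nonempty.

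**Theorem 4.5.** *Let $F$ be given by (1.2), with nonempty bounded graph. Then exactly one of (A), (B), (C) holds. Case (C) holds if and only if an equilibrium exists and all depths are finite. In that case $b$ is given by (4.1) and $\gamma=e^{\mathcal E}$.*

*If $\alpha$ is an interior point of the viability set, then, with constants depending on $\alpha$,*

$$c^T\operatorname{vol}M_T\le\operatorname{vol}M_T(\alpha)\le C^T\operatorname{vol}M_T.$$

*In particular, in case (C) the quantity $(\operatorname{vol}M_T(\alpha))^{1/T}$ then has exact order $T^{-b}$.*

*Proof.* If there is no equilibrium, (A) holds. If some depth is infinite, Theorem 3.2 gives (A) or (B). Otherwise Theorem 4.4 gives (C). The three cases exclude one another.

Let $O$ be a ball centred at $\alpha$ and contained in the viability set. The initial pairs $\beta$ of all trajectories lie in a fixed bounded set. So there is a fixed $\theta\in(0,1)$ such that each of them satisfies $\alpha=\theta\beta+(1-\theta)\beta'$ for some $\beta'\in O$. By convexity, $M_T(\alpha)$ contains a translate of $\theta M_T(\beta)$.

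Likewise, for $\beta$ in the concentric ball of half the radius, $M_T(\beta)$ contains a translate of $\frac12M_T(\alpha)$. Integrating these two comparisons over $\beta$ gives the two inequalities. □

**Remark 4.6.** The bounds $\nu_i\le2n$ and $b\le2n^2$ are attained. Write $x=(x^1,\dots,x^n)$, impose $|x^l_t|\le1$, and require $u_1,\dots,u_n\ge0$, where

$$u_l=x^{l+1}-\Delta^2x^l\quad(l<n),\qquad u_n=\Delta^2x^n-\sum_{l<n}u_l.$$

The box constraints have depth $0$. Any nonnegative constants $u_l$, not all zero, are produced by some polynomial $p$. For every such $p$, the constant $\Delta^2p^n$ is positive. Hence $\deg p^n=2$, $\deg p^{n-1}=4$, and so on up to $\deg p^1=2n$. So all $n$ rows have depth $2n$. They are independent over $\mathbb R(z)$, and therefore $b=2n^2$.

**Remark 4.7.** In (1.3), the two rows other than the box constraints are $z\Delta$ and $(q-z)\Delta$.

- For $q>1$, the polynomial $t$ gives both rows depth $1$.
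- For $q=1$, the polynomials $t$ and $-t^2$ give depths $1$ and $2$.
- For $0<q<1$, both rows can take nonnegative constant values only if $\Delta p=0$, so both depths are infinite. The sequence $\frac12-\frac14(q/2)^t$ is strictly feasible, so (B) holds.

**Remark 4.8.** The constant in Theorem 4.4 can be checked on convex sequences, given by $0\le x_t\le1$ and $\Delta^2x\ge0$. Here $b=2$. The feasible functions of $(P_V)$ have components $\xi$, $1-\xi$ and $\xi''$. The set $B_N$ is, up to an affine map, a central section of a simplex, and one finds $E=1+\log\xi''$. Since

$$\int_0^1\min(\tau,1-\tau)\,\xi''\,d\tau=\xi(0)+\xi(1)-2\xi(\tfrac12)\le2,$$

Jensen's inequality gives $\mathcal E\le2+\log4$. Equality is approached as $\xi''$ tends to $2/\min(\tau,1-\tau)$. Thus $\gamma=4e^2$.

On the other hand, splitting $M_T$ according to the position of the minimum gives

$$\operatorname{vol}M_T=\frac1{T+1}\sum_{j=0}^T\frac1{(j!\,(T-j)!)^2}=\frac1{(T+1)(T!)^2}\binom{2T}{T},$$

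whose $T$th root is asymptotic to $4e^2/T^2$.

**Remark 4.9.** Convexity alone does not make $b$ an integer. For $q>1$ consider the convex constraints $0\le x^1_t\le1$, $|x_t^2|\le1$ and $\Delta x^1_t\ge|x^2_t|^q$. Dirichlet's integral gives the volume

$$\frac{2\,(2\Gamma(1+1/q))^T}{\Gamma((1+1/q)T+2)},$$

so the exponent is $1+1/q$.

**Remark 4.10.** In case (B) we have determined only the order of $\log\operatorname{vol}M_T$. We have not proved that $T^{-2}\log\operatorname{vol}M_T$ converges.
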